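# Vesta: Safe Learning in Chance Constrained MDPs with Regret Independent of the Risk Level, Given Known Immediate Risks and an Abort Action

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns a chance constrained MDP over $K$ missions should respect its risk bound in every one of them. Existing regret bounds for this task grow with the inverse of the safety margin, so they are weakest at the small risk levels where chance constraints matter. We show that this dependence disappears when the agent knows the immediate risk of each action and may abort a mission. Our algorithm, Vesta, randomizes over the policies of a learner for penalized rewards. With high probability every mission satisfies the risk bound, however poor the learner is. The bound may be any concave nondecreasing Lipschitz function of expected reward that is positive at some reward known to be attainable without risk. With $D$ time-indexed state-action pairs and at most $B$ outcomes per action, the expected regret is $\tilde O(\kappa(\sqrt{DK}+BD))$. The factor $\kappa$ equals 1 for a constant risk bound and is unchanged when the bound is rescaled. We prove that the leading term is optimal up to logarithms for small affine risk bounds, and that neither known risks nor the abort action can be dropped.

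## 1. Introduction

A chance constrained Markov decision process (CCMDP) asks for the largest expected reward under a limit on the probability of failure. Ayton and Williams (2018) let this limit be a concave function of the expected reward. Their planner, Vulcan, enforces it through a local constraint on the immediate risks along each state history.

A local constraint can be checked without knowing how likely the history is. This makes it attractive when the dynamics must be learned. It is also conservative, because it cannot move unused risk from one history to another.

Safe reinforcement learning does converge to the true constrained optimum, but at a cost. When every episode must be safe, the known regret bounds are proportional to $1/\zeta$ or worse, where $\zeta$ is the margin of a known safe policy (Liu et al., 2021; Bura et al., 2022; Yu et al., 2024). The margin is at most the risk bound. If that bound is $10^{-6}$, these guarantees are trivial for at least $10^{12}$ missions.

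In this paper we obtain both advantages. We assume that immediate risks are known, as they are in Vulcan, and that a mission can be aborted. We then give a reduction from safe learning to the learning of penalized rewards. Its overhead depends on how often the learner updates, and not on the scale of the risk bound. Its safety guarantee uses no model of the dynamics. For tabular problems with a constant risk bound, the leading term of the regret is the minimax rate of *unconstrained* learning, up to logarithms.

The reduction also applies without these two assumptions, given a constant risk bound and a known safe policy. A dependence on $\zeta$ is then unavoidable, but the leading term of Yu et al. (2024) improves by the square root of the number of states.

## 2. Motivating Scenario

Consider an underwater vehicle that makes many dives in a poorly understood region. Before each maneuver, its map and position estimate give the probability that the maneuver causes a collision. It does not know where the currents will carry it or what it will find. It can always end a dive by surfacing.

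Suppose that half of all dives reveal a valuable sample, and that collecting it carries twice the risk allowed for a dive. Collecting it every time satisfies the chance constraint, yet a local constraint set at the risk bound never allows it. To take the sample safely, the vehicle needs evidence about how often the opportunity arises. We ask how much reward must be lost while it gathers such evidence and learns how to act.

## 3. Problem Statement

A mission consists of at most $n$ actions in an environment with countably many states and finitely many actions. Transitions may depend on the whole history of the mission, and failure ends it. Rewards are nonnegative, and the lifetime reward $g$ lies in $[0,1]$. Each mission also produces an observed cost $c\ge0$. For a history-dependent policy $\pi$, write
$$J(\pi)=\mathbb E[g\mid\pi],\qquad er(\pi)=\mathbb E[c\mid\pi].$$
A *lottery* draws a policy at the start of a mission. Both $J$ and $er$ extend linearly to lotteries.

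The risk bounding function $\Delta:[0,1]\to[0,1]$ is concave, nondecreasing and $\beta$-Lipschitz. The *slack* of a lottery $\mu$ is
$$\sigma(\mu)=\Delta(J(\mu))-er(\mu),$$
which is concave in $\mu$. We call $\mu$ *safe* if $\sigma(\mu)\ge0$, and let $J^*$ be the supremum of $J$ over safe lotteries.

We consider two settings, of which the first is our main subject.

* **Setting I.** At every history $h$ the agent knows the probability $r(h,a)$ that action $a$ fails immediately. It may also *abort*, ending the mission with no further reward or risk. The cost is $c=\sum_t r(h_t,a_t)$. Since failure is terminal, $er$ is the probability of failure. The agent knows a fallback policy $\pi_0$ with $er(\pi_0)=0$, and a number $x_0\in[0,J(\pi_0)]$ with $\zeta:=\Delta(x_0)>0$.
* **Setting II.** Neither known risks nor an abort action is assumed. The bound $\Delta$ is constant, $\beta=0$, and $c\in[0,1]$. For example, $c$ may indicate failure. The agent knows a fallback policy $\pi_0$ and a number $\zeta>0$ with $er(\pi_0)\le\Delta-\zeta$.

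In both settings $\sigma(\pi_0)\ge\zeta$, and we define
$$\kappa=1+\beta/\zeta .$$
In Setting I, multiplying $\Delta$ by a constant leaves $\kappa$ unchanged. If $\Delta(0)>0$, aborting at once is a valid fallback. In the bandit domain of Ayton and Williams (2018), $\Delta$ is proportional to reward and quitting earns a quarter of the largest reward, so $\kappa=5$ for every slope.

The agent flies $K\ge2$ missions in independent copies of the environment. It chooses the lottery $\mu_k$ for mission $k$ using the earlier missions. We require that, with probability at least $1-\delta$, **all** of $\mu_1,\dots,\mu_K$ are safe. Subject to this, we seek to minimize
$$\mathrm{Reg}=\sum_{k=1}^K\big(J^*-J(\mu_k)\big).$$
Throughout, $0<\delta\le1/K$ and $\iota=\ln(4K/\delta)$. The letter $C$ denotes absolute constants, and $x^+=\max\{x,0\}$.

## 4. Overview of Approach

Suppose first that $\Delta$ is constant. A policy that maximizes the penalized value $J-\lambda\,er$ has reward at least $J^*-\lambda\sigma$. The price $\lambda$ may be as large as $1/\Delta$, so a fixed amount of caution in the risk estimate can cost a great deal of reward.

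We pair the price $\lambda$ with the local constraint $c\le L/\lambda$, where $L$ is logarithmic in $K$. Then $m$ missions determine the risk of the policy to within about $L/(\lambda\sqrt m)$. Leaving that much slack costs about $L/\sqrt m$ in reward. The price cancels, and the risk level disappears with it. The local constraint itself costs little, because a good penalized policy aborts before its expected future penalty exceeds the reward still available.

It remains to find a price at which the slack is small and positive, without ever flying an unsafe lottery. Vesta does this by bisection. It tries each candidate with a small probability and raises that probability as evidence accumulates.

We review earlier work in Section 5 and give the reduction in Section 6. Section 7 constructs suitable learners, and Section 8 proves lower bounds.

## 5. Related Work

### 5.1 Local Constraints and Penalties

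Bounding the immediate risks along every history is the idea behind Vulcan, and our local constraint is an additive version of it. McMahan and Zhu (2024) study constraints of this form as specifications in their own right. We use the constraint to bound the range of an estimator, and usually set it well above the risk bound.

Geibel and Wysotzki (2005) adjust the weight on risk for as long as the learned policy appears feasible. Penalties alone can miss the constrained optimum (Undurti & How, 2010), which is why we use lotteries. The underlying duality is classical (Altman, 1999).

### 5.2 Learning Without Constraint Violations

Consider $S$ states, $A$ actions, horizon $H$, per-step rewards and costs in $[0,1]$, and a safe policy with margin $\zeta'$. Following Liu et al. (2021) and Bura et al. (2022), Yu et al. (2024) keep every episode safe with regret $\tilde O(H^{2.5}S\sqrt{AK}/\zeta')$. In these units, our leading term is $\tilde O(H^{1.5}\sqrt{SAK})$ in Setting I with a constant bound, and $\tilde O(H^{2.5}\sqrt{SAK}/\zeta')$ in Setting II.

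Lower bounds that grow with the inverse margin are known for general constrained problems (Vaswani et al., 2022; Stradi et al., 2025). Zuo and Stradi (2026) study the optimal dependence on the margin under adversarial losses. Setting I lies outside the reach of these lower bounds. Simão et al. (2021) obtain safety by assuming that the dynamics relevant to safety are known. Wendl et al. (2026) use a conservative fallback policy and a probabilistic model of the dynamics. Our safety guarantee needs no such model.

### 5.3 Techniques

Our search is related to noisy binary search (Karp & Kleinberg, 2007) and to certifying policies from sampled returns (Thomas et al., 2015). Our tabular learner combines variance-based optimism (Azar et al., 2017), the monotone bonus of Zhang et al. (2021), and updates when counts double (Jaksch et al., 2010). Wu et al. (2021) showed that one optimistic learner can serve changing reward weights. The proof of Lemma 4 adapts the classical argument that an increasing process with bounded expected remainder has exponential tails.

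## 6. Vesta: A Reduction to Penalized Learning

### 6.1 Menus and the Local Constraint

Fix $L\ge2$ in Setting I, and let $L=2/\zeta$ in Setting II. Put $U=\lceil2\log_2K\rceil+1$ and $\lambda(u)=2^{2-u}/\zeta$. The set of prices is
$$\Lambda=\{\lambda(u):u=1,\ 1+1/K,\ 1+2/K,\dots,U\}.$$
Let $V_\lambda(\pi)=J(\pi)-\lambda\,er(\pi)$, and let $V^*_\lambda$ be its supremum over all policies.

A *menu* contains one policy $\pi_\lambda$ for each $\lambda\in\Lambda$, such that
$$\lambda c\le L\quad\text{on every history of }\pi_\lambda. \tag{1}$$
In Setting I any policy can be made to satisfy (1) by aborting in time. In Setting II the condition always holds.

A *learner* observes the missions and may replace its menu between them. The *gap* of $\pi_\lambda$ is $V_\lambda^*-V_\lambda(\pi_\lambda)$. We assign gap zero to $\pi_0$ and extend gaps linearly to lotteries. The learner's own regret is
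$$G=\sum_{k=1}^K\mathrm{gap}(\mu_k).$$

**Theorem 1.** *In either setting, run Vesta with any learner that uses at most $M$ menus. With probability at least $1-\delta$, every $\mu_k$ is safe. Moreover,*
$$\mathbb E[\mathrm{Reg}]\le4\kappa\,\mathbb E[G]+C\kappa L\iota\sqrt{MK}.$$

To prove the theorem, we first establish two lemmas about a fixed menu.

### 6.2 A Path of Lotteries

Let $\mu(0)=\pi_0$, and let $\mu(u)=\pi_{\lambda(u)}$ at the grid points $u=1,1+1/K,\dots,U$. Between consecutive points, interpolate by lotteries. Define
$$b=\frac{L\zeta}2,\qquad w(u)=\beta+2^ub,\qquad z(u)=\frac{\sigma(\mu(u))}{w(u)},\qquad \ell(u)=\min\Big\{z(u)^+,\frac1{\kappa L}\Big\}.$$
Thus $z$ is the slack, measured on the scale at which it can be estimated. We call $\ell$ the *loss*, and assign loss $\sum_ip_i\ell(u_i)$ to a mixture $\sum_ip_i\mu(u_i)$.

**Lemma 1.** *Under $\mu(u)$ we have $c\le2^ub$. The function $z$ is $2K$-Lipschitz and satisfies $|z|\le1$, $z(u)\le\kappa2^{-u}$ and $z(0)\ge1/(\kappa L)$.*

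*Proof.* A menu policy in $\mu(u)$ has price at least $\lambda(u+1)=L/(2^ub)$, and the fallback has cost at most $b$. With (1), this bounds the cost.

In both settings $b\ge\zeta$ and $\Delta(1)\le\beta+b$. Hence $-2^ub\le\sigma(\mu(u))\le\beta+b\le\kappa b$, which gives $|z|\le1$ and $z(u)\le\kappa2^{-u}$. Also,
$$z(0)\ge\frac{\zeta}{\beta+b}=\frac1{\kappa-1+L/2}\ge\frac1{\kappa L}.$$

Along the path, $J$ changes at rate at most $K$ and $er$ at rate at most $K2^ub$. So $\sigma$ changes at rate at most $Kw(u)$. Since $w'\le w$ and $|z|\le1$, the function $z$ changes at rate at most $K+1$. ∎

The next lemma contains the cancellation described in Section 4.

**Lemma 2.** *For every $u\in[0,U]$,*
$$J^*-J(\mu(u))\le4\kappa\big(\mathrm{gap}(\mu(u))+L/K+4L\,\ell(u)\big).$$

*Proof.* Write $\mu,J,\sigma,z,w$ for the values at $u$. The left side is at most 1, so it suffices to prove the bound with $z^+$ in place of $\ell$.

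*Case $u\le1$.* Let $\lambda=2/\zeta$ and $\Gamma=\mathrm{gap}(\mu)$. Since $V^*_\lambda\ge V_\lambda(\pi_0)$,
$$\Gamma\ge J(\pi_0)-J+\lambda\big(er(\mu)-er(\pi_0)\big).$$
Thus $er(\mu)-er(\pi_0)\le\zeta(\Gamma+1)/2$. In Setting I we also get $J(\pi_0)-J\le\Gamma$, while in Setting II we have $\beta=0$. In both settings,
$$\sigma\ge\zeta-\beta\Gamma-\zeta(\Gamma+1)/2.$$
Rearranging, and using $w/\zeta\le\kappa-1+L\le\kappa L$, gives $1\le2\kappa\Gamma+2\kappa Lz^+$, which suffices.

*Case $u>1$.* The lottery mixes the policies for two adjacent prices $\lambda>\lambda'$, and $\lambda-\lambda'\le\lambda'/K$. By (1), $V_\lambda(\pi_{\lambda'})\ge V_{\lambda'}(\pi_{\lambda'})-L/K$. Also $V^*_{\lambda'}\ge V^*_\lambda$. Therefore
$$V^*_\lambda-V_\lambda(\mu)\le\Gamma:=\mathrm{gap}(\mu)+L/K.$$
With $e=\Gamma+\lambda\sigma^+$, this implies
$$V^*_\lambda\le J-\lambda\Delta(J)+e. \tag{2}$$
Take any safe lottery with reward $J'>J$, and put $\varrho=J'-J$. Then $V_\lambda^*\ge J'-\lambda\Delta(J')$, so (2) gives
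$$\varrho\le e+\lambda\beta\varrho. \tag{3}$$

If $\beta\Gamma\ge\zeta/2$, then $\varrho\le1\le2\kappa\Gamma$, as required. Otherwise, we claim that in Setting I
$$\lambda\zeta\varrho\le2e. \tag{4}$$
The fallback gives $V_\lambda^*\ge x_0$, and there are two possibilities.

* If $J\ge x_0$, write $J=\theta J'+(1-\theta)x_0$, so that $1-\theta\ge\varrho$. Averaging our two lower bounds on $V_\lambda^*$ gives $V_\lambda^*\ge J-\lambda\theta\Delta(J')$. Concavity gives $\Delta(J)\ge\theta\Delta(J')+(1-\theta)\zeta$. By (2), $e\ge\lambda(1-\theta)\zeta\ge\lambda\zeta\varrho$.
* If $J<x_0$, then $x_0-J\le\Gamma$, so $\Delta(J)\ge\zeta-\beta\Gamma\ge\zeta/2$. By (2), $e\ge\lambda\Delta(J)\ge\lambda\zeta/2$.

This proves (4). Hence $\lambda\beta\varrho\le2e\beta/\zeta$, an inequality that is trivial in Setting II. Combining it with (3) gives $(1+\lambda\beta)\varrho\le4\kappa e$.

Finally, $\lambda\le\lambda(u-1)$, so $\lambda w\le\lambda\beta+4L\le4L(1+\lambda\beta)$. Since $e=\Gamma+\lambda wz^+$, we obtain $\varrho\le4\kappa(\Gamma+4Lz^+)$. Taking the supremum over $J'$ completes the proof. ∎

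### 6.3 Algorithm and Proof

Vesta looks for points where $z$ is positive and ever smaller. It does not assume that $z$ is monotone. It keeps an *anchor* $\nu$, a lottery whose slack covers the uncertainty about the point being tested. Whenever the learner replaces its menu, Vesta restarts Algorithm 1.

```
Algorithm 1: Vesta, for one menu
  u ← 0;  ε ← the largest power of 2 with 6ε ≤ 1/(κL)
  while ε ≥ 1/K:                                  (one stage)
      ν ← μ(u);  lo ← u;  hi ← ∞
      loop:
          v ← lo + 1 if hi = ∞, otherwise (lo + hi)/2
          ẑ ← Probe(v, ν, ε)
          if ẑ < 4ε:       hi ← v
          else if ẑ > 7ε:  lo ← v
                           ν ← (1 − 7ε/ẑ) μ(u) + (7ε/ẑ) μ(v)
          else:            u ← v;  ε ← ε/2;  end the stage
  fly μ(u) until the menu changes

Algorithm 2: Probe(v, ν, ε)
  for a = 1, 1/2, 1/4, ..., ε:                    (one round)
      q ← ε/(8a)
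      in each mission, fly μ(v) with probability q and ν otherwise,
          until the first option has been drawn ⌈ι/a²⌉ times
      g_avg, c_avg ← mean reward and cost over those draws
      ẑ ← (Δ(g_avg) − c_avg) / w(v)
      if |ẑ| > 7a or a = ε:  return ẑ
```

If $v$ ever exceeds $U$, Vesta flies $\pi_0$ until the menu changes. Call a run *accurate* if every completed round has $|\hat z-z(v)|\le a$.

**Lemma 3.** *A run is accurate with probability at least $1-\delta$. In an accurate run, every lottery flown is safe and has loss at most $26\varepsilon$, for the current value of $\varepsilon$. Each stage of such a run makes at most $C\ln K$ probes.*

*Proof.* Condition on the start of a round, and imagine that its samples from $\mu(v)$ are drawn in advance. By Lemma 1 and Hoeffding's inequality, the mean reward has error at most $a$ and the mean cost has error at most $2^vba$, except with probability $4e^{-2\iota}\le\delta/K$. The error in $\hat z$ is then at most $(\beta a+2^vba)/w(v)=a$. At most $K$ rounds contain a mission, which proves the first claim.

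Assume now that the run is accurate. We show by induction that each stage starts with
$$z(u)\ge6\varepsilon,\qquad\ell(u)\le16\varepsilon, \tag{5}$$
and that each probe starts with
$$z(lo)\ge6\varepsilon,\qquad\sigma(\nu)\ge6\varepsilon\,w(lo),\qquad\text{loss of }\nu\le24\varepsilon,\qquad z(hi)<5\varepsilon\ \text{ if }hi<\infty. \tag{6}$$
Lemma 1 and the initial choice of $\varepsilon$ give (5) for the first stage. Condition (5) gives (6) for the first probe of a stage.

Consider a probe that starts with (6). Stages run only if $\kappa\le K$. Since $6/K\le z(lo)\le\kappa2^{-lo}$, we have $v\le lo+1\le U$. Also $w(v)\le2w(lo)$, so $\sigma(\nu)\ge3\varepsilon w(v)$.

Round $a$ begins with $|z(v)|\le16a$. For $a=1$ this follows from Lemma 1. For later rounds it holds because round $2a$ did not return. By concavity of $\sigma$ and $q\le1/8$,
$$\sigma\big((1-q)\nu+q\mu(v)\big)\ge\tfrac78\cdot3\varepsilon w(v)-16aq\,w(v)=\tfrac58\varepsilon w(v)>0.$$
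The loss of this lottery is at most $24\varepsilon+16aq=26\varepsilon$.

The probe has three possible results.

* If $\hat z<4\varepsilon$, then either $\hat z<-7a$ or $a=\varepsilon$. In both cases $z(v)<5\varepsilon$, so (6) is preserved.
* If $\hat z>7\varepsilon$, then $\hat z>7a$, so $\frac67\hat z\le z(v)\le\frac87\hat z$. Thus $z(v)\ge6\varepsilon$. Since $\mu(u)$ is safe, the new anchor has slack at least $6\varepsilon w(v)$. Its loss is at most $16\varepsilon+8\varepsilon$, so (6) is preserved.
* Otherwise $a=\varepsilon$ and $3\varepsilon\le z(v)\le8\varepsilon$. This is (5) for the next stage.

Condition (5) also covers the lottery flown after the last stage.

A stage makes at most $U$ probes while $hi=\infty$. After that, $hi-lo$ starts at 1 and halves with each probe that does not end the stage. By (6) and Lemma 1, it stays above $\varepsilon/(2K)\ge1/(2K^2)$. This bounds the number of probes. ∎

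*Proof of Theorem 1.* Safety follows from Lemma 3. Inaccurate runs contribute at most $\delta K\le1$ to the expected regret. Let $\varepsilon_k$ be the value of $\varepsilon$ during mission $k$. In an accurate run, applying Lemma 2 to each component of $\mu_k$ gives
$$\mathrm{Reg}\le4\kappa G+4\kappa L+C\kappa L\sum_k\varepsilon_k.$$

The expected length of round $a$ is at most $\lceil\iota/a^2\rceil/q\le16\iota/(a\varepsilon)$. The expected length of a probe is therefore at most $32\iota/\varepsilon^2$. The first $C\ln K$ probes of a stage take at most $C\iota^2/\varepsilon^2$ missions in expectation, and accurate runs contain no others.

Set $\varepsilon_*=\iota\sqrt{M/K}$, which exceeds $1/K$. Each power of two is used for at most one stage per menu. Hence
$$\mathbb E\Big[\mathbf 1_{\text{accurate}}\sum_k\varepsilon_k\Big]\le K\varepsilon_*+M\sum_{\varepsilon=2^{-j}>\varepsilon_*}\frac{C\iota^2}{\varepsilon}\le C\iota\sqrt{MK}.$$
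Substituting this into the previous bound proves the theorem. ∎

The local constraint also limits the harm done by an inaccurate run. In Setting I with constant $\Delta$, every policy flown has $c\le LK^2\Delta$. The unconditional probability of failure in any one mission is therefore at most $(1+\delta LK^2)\Delta$. In particular, $\delta$ need not shrink with the risk level.

## 7. Learners that Satisfy the Local Constraint

Call a problem *tabular* if it is Markov, its states are indexed by time, and it has $D$ state-action pairs other than aborts. Each pair $x$ has a known list of at most $B$ outcomes, with an unknown distribution $P_x$. An outcome specifies a reward, a cost, and either a next state or the end of the mission. In Setting I the cost is $r(x)$. Along every path of listed outcomes the rewards sum to at most 1, and in Setting II so do the costs.

This includes unknown random rewards and costs in $[0,1/n]$ per step. Rounding them randomly to $\{0,1/n\}$ preserves their means and multiplies $B$ by at most four.

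**Theorem 2.** *For tabular problems there is a learner with which Vesta keeps every mission safe with probability at least $1-\delta$, and*
$$\mathbb E[\mathrm{Reg}]=\begin{cases}\tilde O\big(\kappa(\sqrt{DK}+BD)\big)&\text{in Setting I,}\\[2pt] \tilde O\big((\sqrt{DK}+BD)/\zeta\big)&\text{in Setting II.}\end{cases}$$
*The notation $\tilde O$ hides only absolute constants and powers of $\ln(BDK/\delta)$.*

We first show that the local constraint costs an optimistic learner only a constant factor.

### 7.1 The Cost of the Local Constraint

In Setting I we take $L=3\ln K$ from now on. The next lemma does not need a tabular problem, since its states may be whole histories. We write $R$ and $s'$ for the reward and next state of an action.

**Lemma 4.** *In Setting I, fix $\lambda$ and a function $V$ from states to $[0,1]$ that vanishes at terminal states and has $V(s_0)\ge V^*_\lambda$. Consider a policy that aborts only where $V=0$. Suppose that elsewhere it selects a pair $x=(s,a)$ with $\lambda r(x)\le1$ and*
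$$V(s)\le\mathbb E[R+V(s')\mid x]-\lambda r(x)+d(x),\qquad d(x)\ge0. \tag{7}$$
*Cut the policy off by aborting whenever its next action would violate (1). Let $p$ be the probability of a cutoff, and let $\mathcal E=\mathbb E\sum_td(x_t)$, summed over the actions executed. Then $p\le2\mathcal E+5/K$, and the gap of the resulting policy is at most $\mathcal E+p$.*

*Proof.* Let $s_T$ be the state where the mission ends. Summing (7) shows that the penalized value is at least $V(s_0)-\mathcal E-\mathbb EV(s_T)$. Since $V(s_T)=0$ unless there is a cutoff, the gap is at most $\mathcal E+p$.

Let $g_t$ and $c_t$ be the reward and cost collected before step $t$, and put
$$Z_t=3-g_t-V(s_t)\in[1,3],\qquad\Phi_t=Z_t\,e^{(\lambda c_t-L)/3}.$$
For an executed action, (7) gives
$$\mathbb E[Z_{t+1}\mid h_t]\le Z_t-\lambda r(x_t)+d(x_t)\le Z_te^{-\lambda r(x_t)/3}+d(x_t).$$
The value $c_{t+1}=c_t+r(x_t)$ is known before the outcome, and $\lambda c_{t+1}\le L$. Thus $\mathbb E[\Phi_{t+1}\mid h_t]\le\Phi_t+d(x_t)$, and so $\mathbb E\Phi_T\le3/K+\mathcal E$.

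At a cutoff we have $\lambda c_T>L-1$, so $\Phi_T\ge e^{-1/3}$. Markov's inequality completes the proof. ∎

The lemma lets Vesta use any model that comes with confidence widths, whatever the number of states.

**Corollary 1.** *In Setting I, suppose that rewards are known functions of the outcomes. Let an estimator provide models $\hat P_x$ and widths $\omega(x)$, in at most $M$ versions. Suppose that, with probability at least $1-1/K$, every version satisfies $\|\hat P_x-P_x\|_1\le\omega(x)$ for all $x$. Then Vesta can keep every mission safe with probability at least $1-\delta$, with*
$$\mathbb E[\mathrm{Reg}]\le C\kappa\Big(\mathbb E\sum_{k,t}\omega_k(x_{k,t})+\iota^2\sqrt{MK}\Big),$$
*where the sum is over the actions executed and $\omega_k$ is the width in use during mission $k$.*

*Proof.* For each price, delete the pairs with $\lambda r(x)>1$, which are worse than aborting. Working backwards, set
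$$Q(x)=\min\{1,\ \hat P_x(R+V)-\lambda r(x)+\omega(x)\},\qquad V(s)=\max\{0,\max_aQ(s,a)\}.$$
When the widths are valid, backward induction shows that $V$ dominates the optimal penalized value. The greedy policy then satisfies (7) with $d=2\omega$, so Lemma 4 applies to it. When they are not valid, each gap is still at most $1+L$. The bound follows from Theorem 1. ∎

### 7.2 The Tabular Learner and Proof

For each pair $x$, let $N$ be the largest power of two not exceeding its number of visits. Let $\hat P_x$ be the empirical distribution of its first $N$ outcomes. The learner replaces its menu only when some $N$ changes, so
$$M\le1+D(1+\log_2K).$$
Put $\iota_1=\ln\big(K^3D(3|\Lambda|+2B)\big)$ and $\tau(x)=\iota_1/N$. For an unvisited pair, put $\tau(x)=\iota_1$.

Fix a price $\lambda$. In Setting I, delete the pairs with $\lambda r(x)>1$, and give each outcome the payoff $y=R-\lambda r(x)$. In Setting II, the payoff $y$ is the reward minus $\lambda$ times the cost, divided by $1+\lambda$. In both settings the payoffs and their optimal value function $V^*$ lie in $[-1,1]$.

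For a function $f$ on the outcomes of $x$, define
$$\mathrm{bon}(f)=\max\Big\{3\sqrt{\tau\widehat{\mathrm{Var}}(f)},\ 36\tau\Big\},$$
where $\widehat{\mathrm{Var}}$ is the variance under $\hat P_x$. Working backwards from $V=0$ at terminal states, set
$$v=y+V(s'),\qquad Q(x)=\min\{1,\ \hat P_xv+\mathrm{bon}(v)\},\qquad V(s)=\max_aQ(s,a).$$
Unvisited pairs have $Q=1$, and aborting has $Q=0$. The policy $\pi_\lambda$ is greedy for $Q$, with the cutoff of Lemma 4 in Setting I. Each menu entry takes one backward pass and can be computed when it is needed.

*Proof of Theorem 2.* Safety follows from Theorem 1. For the regret we bound $\mathbb E[G]$ in five steps. Write $v^*=y+V^*(s')$ and $\psi=V-V^*$, and omit the subscript $x$.

*Concentration.* We use the empirical Bernstein inequality (Audibert et al., 2009, Theorem 1). For $N$ independent, identically distributed samples in an interval of length $l$, it bounds the error of the mean by $\sqrt{2\widehat{\mathrm{Var}}\,t/N}+3lt/N$, with probability at least $1-3e^{-t}$. Combine it with Bernstein's inequality and a union bound. With probability at least $1-K^{-2}$, for all pairs, sample sizes, prices and outcomes $o$,
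$$|(\hat P-P)v^*|\le\mathrm{bon}(v^*),\qquad|\hat P(o)-P(o)|\le\sqrt{2P(o)\tau}+\tau. \tag{8}$$
Menus for which (8) fails contribute at most $(1+L)/K$ to $\mathbb E[G]$. Fix a menu for which it holds.

*Optimism.* The map $f\mapsto\hat Pf+\mathrm{bon}(f)$ is nondecreasing in each coordinate for $f$ with values in $[-2,2]$. This is clear where the bonus equals $36\tau$. Elsewhere $\widehat{\mathrm{Var}}(f)\ge144\tau$, and the derivative in $f(o)$ is
$$\hat P(o)\Big(1+3\sqrt\tau\,\frac{f(o)-\hat Pf}{\widehat{\mathrm{Var}}(f)^{1/2}}\Big)\ge0.$$
Backward induction with (8) now gives $V\ge V^*$, so $0\le\psi\le2$.

*One-step error.* By (8), $\hat P(o)\le2P(o)+2\tau$. Hence $\widehat{\mathrm{Var}}(f)\le2\mathrm{Var}(f)+32B\tau$ for $f=v$ and $f=v^*$. Centering $\psi$ and applying Cauchy–Schwarz to (8) gives
$$|(\hat P-P)\psi|\le\sqrt{2B\tau\mathrm{Var}(\psi)}+2B\tau.$$
We also have $\mathrm{Var}(v^*)\le2\mathrm{Var}(v)+2\mathrm{Var}(\psi)$ and
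$$Q-Pv\le\mathrm{bon}(v)+\mathrm{bon}(v^*)+(\hat P-P)\psi.$$
Together these give
$$Q(x)-Pv\le d(x):=C\Big(\sqrt{\tau\mathrm{Var}(v)}+\sqrt{B\tau\mathrm{Var}(\psi)}+B\tau\Big). \tag{9}$$
This also holds for unvisited pairs, where the left side is at most 3.

*One mission.* For a mission flown with $\pi_\lambda$, let $\mathcal E=\mathbb E\sum_td(x_t)$ and $\mathcal T=\mathbb E\sum_t\tau(x_t)$. Let $p$ be the cutoff probability. In Setting I, Lemma 4 gives $p\le2\mathcal E+5/K$. In Setting II, $p=0$.

For any function $W$ from states to $[0,2]$, telescoping gives
$$\mathbb E\sum_t\mathrm{Var}_{x_t}(W)=\mathbb E\sum_t\big(W(s_{t+1})^2-(P_{x_t}W)^2\big)\le\mathbb EW(s_T)^2+4\,\mathbb E\sum_t\big(W(s_t)-P_{x_t}W\big)^+.$$

First take $W=V+1$. By (9), $W(s_t)-PW\le P(y^+)+d$. The expected sums of $P(y^+)$ and of $\mathrm{Var}(y)$ are each at most 1. In Setting I this is because only the reward part of $y$ is positive or random. In Setting II it is because $\sum_t|y_t|\le1$. Since $\mathrm{Var}(v)\le2\mathrm{Var}(y)+2\mathrm{Var}(V)$,
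$$\mathbb E\sum_t\mathrm{Var}(v)\le18+8\mathcal E.$$

Next take $W=\psi$. Here $\psi(s_t)\le Q(x_t)-Pv^*\le P\psi+d$. Moreover, $\psi(s_T)$ is at most 1 at a cutoff and is zero otherwise. Thus
$$\mathbb E\sum_t\mathrm{Var}(\psi)\le p+4\mathcal E\le6\mathcal E+5/K.$$

Summing the definition of $d$ and applying Cauchy–Schwarz,
$$\mathcal E\le C\Big(\sqrt{\mathcal T(1+\mathcal E)}+\sqrt{B\mathcal T(\mathcal E+1/K)}+B\mathcal T\Big)\le\tfrac12\mathcal E+C\big(\sqrt{\mathcal T}+B\mathcal T+1/K\big).$$
So $\mathcal E\le C(\sqrt{\mathcal T}+B\mathcal T+1/K)$. In Setting I, the gap of $\pi_\lambda$ is at most $3\mathcal E+5/K$ by Lemma 4. In Setting II, optimism and (9) bound it by $(1+\lambda)\mathcal E\le3\mathcal E/\zeta$.

*All missions.* A pair is visited at most once per mission, and each value of $N$ is in use for at most $N$ visits. The sum of $\tau(x_t)$ over all missions is therefore at most $\iota_1D(2+\log_2K)$. By Jensen's inequality, $\mathbb E[G]=\tilde O(\sqrt{DK}+BD)$ in Setting I. Setting II has an additional factor $1/\zeta$.

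Since $M=\tilde O(D)$, Theorem 1 gives both bounds. ∎

## 8. Lower Bounds

We now show that the factor $\kappa$ and both main assumptions of Setting I are necessary. The proof uses the usual change of measure for bandit problems.

**Theorem 3.** *Let $m\ge40$. Consider an algorithm that, on every problem of the relevant setting, keeps all missions safe with probability at least $9/10$.*

*(a) Let $\Delta(x)=\zeta+\beta x$ with $\zeta>0$, $\beta\ge0$ and $\zeta+\beta\le1/16$. On some Setting I problem with $x_0=0$, $D=m$ and $B=3$, with probability at least $1/2$,*
$$\mathrm{Reg}\ge\tfrac1{64}\min\{K,\ \kappa\sqrt{mK}\}.$$

*(b) Let $0<\zeta\le\Delta\le1/4$. On some Setting II problem with $D=m+1$ and $B=2$, with probability at least $1/2$,*
$$\mathrm{Reg}\ge\tfrac1{16}\min\{K,\ \sqrt{\Delta mK}/\zeta\}.$$

*Proof.* Each mission is a single choice between the fallback and $m$ other actions. Let $q_{k,i}$ be the probability that $\mu_k$ selects action $i$, and let $q_k=\sum_iq_{k,i}$.

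In each part we define a base problem in which $\mu_k$ is safe exactly when $q_k\le1/2$. We choose $i$ with $\mathbb E\sum_kq_{k,i}\le K/m$ in the base problem, and alter only that action. Let $\chi^2$ be the chi-squared divergence of its base distribution from its altered one. By the chain rule for relative entropy and Pinsker's inequality, the alteration changes the probability of any event by at most $\sqrt{K\chi^2/(2m)}$.

(a) The fallback is to abort. Each other action fails with probability $r=2\zeta+\beta/2\le1/8$ and pays 1 with probability $1/2$. It pays nothing on failure or in the remaining outcome. Safety means $q_kr\le\zeta+\beta q_k/2$, which is $q_k\le1/2$.

Raise the probability that action $i$ pays to $1/2+\eta$, keeping $r$ fixed, where
$$\eta=\tfrac18\min\{\sqrt{m/K},\ 1/\kappa\}.$$
Then $\chi^2\le6\eta^2$, so probabilities change by less than $1/4$. Consider the event that every $q_k\le1/2$ and $\sum_kq_{k,i}\le K/4$. It has probability at least $9/10-4/m\ge4/5$ in the base problem, and hence more than $1/2$ in the altered one.

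In the altered problem it is safe to select $i$ with probability $\zeta/(2\zeta-\beta\eta)\ge1/2+\beta\eta/(4\zeta)$. Thus $J^*\ge1/4+\beta\eta/(8\zeta)+\eta/2$. On the event above, $\sum_kJ(\mu_k)\le K/4+K\eta/4$, so $\mathrm{Reg}\ge K\kappa\eta/8$.

(b) The fallback pays nothing and fails with probability $\Delta-\zeta$. Each other action pays 1 whatever its outcome, and fails with probability $\Delta+\zeta$. Safety again means $q_k\le1/2$.

Lower the failure probability of action $i$ by $\eta=\min\{\zeta,\frac14\sqrt{m\Delta/K}\}$. Then $\chi^2\le2\eta^2/\Delta$, so probabilities change by at most $1/4$. With probability more than $1/2$, every $q_k$ is still at most $1/2$. Now $J^*\ge\zeta/(2\zeta-\eta)\ge1/2+\eta/(4\zeta)$, so on this event $\mathrm{Reg}\ge K\eta/(4\zeta)$. ∎

Part (a) matches the leading term of Theorem 2 in Setting I. Part (b) matches it in Setting II when $\Delta$ is of constant order.

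When $\zeta=\Delta$, the fallback in part (b) is an abort. Unknown immediate risks alone therefore force regret of order $\min\{K,\sqrt{mK/\Delta}\}$. Alternatively, replace each failure in that problem by a move to a trap state, whose only action fails with certainty. All immediate risks are then known, and the same bound holds because the agent cannot abort from the trap.

## 9. Conclusions

We have shown that, with known immediate risks and an abort action, a CCMDP can be learned safely with regret that does not depend on the scale of its risk bound. The method ties a local constraint to the price of risk, so that risk can be measured most precisely where unused risk is most expensive. For tabular problems with a constant bound, the leading term of the regret matches that of unconstrained learning up to logarithms. A risk bounding function adds the factor $\kappa$, which is necessary for small affine bounds.

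Our guarantees concern lotteries, a single constraint, and a fallback with positive slack. Whether independence from the risk level survives with several kinds of failure, each with its own bound, remains open.
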